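# Almost Everywhere Convergence and Divergence of Velocities in the Regularized Sweeping Process

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the velocities of the Moreau–Yosida regularization of a sweeping process converge at almost every time. For uniformly prox-regular sets moving in a Lipschitzian way in a Hilbert space, they do so along any set of parameters that meets a bounded number of dyadic intervals inside each interval $[\varepsilon^2,\varepsilon]$. For every other set of parameters clustering at zero, for instance $\{1/n\}$ or $\{2^{-n}\}$, we construct a Lipschitzian moving compact convex set in $\mathbb R^7$ for which they diverge almost everywhere. Under the same prox-regularity and Lipschitz assumptions, the Cesàro means along $2^{-n}$ always converge almost everywhere. So does the whole family when the set is also defined by one nondegenerate $C^{1,1}$ inequality that is Lipschitzian in time.

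**Keywords** Sweeping process · Moreau–Yosida regularization · Prox-regular set · Almost everywhere convergence · Lacunary sequence

**Mathematics Subject Classifications** Primary 34A60 · 49J52 · Secondary 40A30 · 47H05

## 1 Introduction

Let $C(t)$, $t\in I:=[0,T]$, be closed subsets of a real Hilbert space $H$. Moreau's sweeping process [7, 8] is the differential inclusion

$$(E)\qquad \dot u(t)\in -N_{C(t)}(u(t))\ \text{ a.e.},\qquad u(0)=a\in C(0).$$

Its regularization with parameter $\lambda>0$ is the differential equation

$$(E_\lambda)\qquad \dot u_\lambda(t)=-\frac1{2\lambda}\nabla d^2_{C(t)}(u_\lambda(t)),\qquad u_\lambda(0)=a .$$

For convex sets moving in a Lipschitzian way, Moreau [7] proved that $u_\lambda$ converges uniformly to $u$ (see also [6]). Thibault [15] obtained this for prox-regular sets, on an initial interval independent of $\lambda$. The method has since been developed for perturbed, state-dependent and degenerate processes [4, 9, 10, 13] and for discontinuous inputs [5].

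Less is known about the velocities $\dot u_\lambda$, which are the penalty approximations of the reaction of the constraint. In [15] a weakly convergent sequence of velocities is extracted, and Mazur's lemma supplies convex combinations that converge almost everywhere. The classical argument of Crandall and Pazy [2] improves weak convergence to strong convergence in $L^2$. This still gives pointwise convergence only along a subsequence depending on $C(\cdot)$. On the other hand, [15, Lemma 3.3] bounds $\|\dot u_\lambda(t)\|$ by an exponential average, at scale $\lambda$, of the speed of the set. One may therefore expect a Lebesgue differentiation theorem: *does $\dot u_\lambda(t)$ converge to $\dot u(t)$ for almost every $t$?* We have not found this question in the literature.

We show that the answer is negative, even for Lipschitzian moving compact convex sets in $\mathbb R^7$. We also determine exactly the sets of parameters along which the answer is positive for all Lipschitzian moving prox-regular sets. The threshold is doubly exponential: $\lambda_n=2^{-2^n}$ always works, whereas $\lambda_n=2^{-n^p}$ can fail for each $p\geqslant1$. For the same class of sets, the unspecified weights of Mazur's lemma can be replaced by arithmetic means along $2^{-n}$. Finally, divergence cannot occur for a single nondegenerate $C^{1,1}$ constraint that is Lipschitzian in time.

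Several ideas come from elsewhere. The passage between lacunary subsequences and Cesàro means, and the use of a logarithmic profile to produce divergence, belong to the theory of orthogonal series of Kolmogorov, Kaczmarz and Menshov (see [1]). Our profile is estimated by a pointwise inequality of Hajłasz type [3]. Recovering a convex set from pairwise inequalities between points and normals is standard in convex interpolation [14], and the superposition of faster and faster oscillations is in the spirit of Nash [11].

## 2 Preliminaries and Main Result

Let $\rho\in\,]0,+\infty]$. A nonempty closed set $S\subset H$ is *$\rho$-prox-regular* if the projection $\operatorname{proj}_S$ is single-valued and continuous on $\{d_S<\rho\}$. Closed convex sets correspond to $\rho=+\infty$. For such a set the usual normal cones coincide, and the following facts hold (see [12] and [15, Section 2]). If $d_S(x)<\rho$, then
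$$\tfrac12\nabla d_S^2(x)=x-\operatorname{proj}_S(x)\in N_S(\operatorname{proj}_S(x)).$$
The projection is $2$-Lipschitzian on $\{d_S<\rho/2\}$. Moreover,

$$\langle\zeta,x'-x\rangle\leqslant\frac{\|\zeta\|}{2\rho}\|x'-x\|^2\qquad\text{for }x,x'\in S,\ \zeta\in N_S(x).\tag{2.1}$$

Our assumption on the moving set is the following.

**(H)** Each $C(t)$ is $\rho$-prox-regular, $a\in C(0)$, and for some $\gamma>0$ one has $|d_{C(t)}(x)-d_{C(s)}(x)|\leqslant\gamma|t-s|$ for all $x\in H$ and $s,t\in I$.

**Proposition 2.1** [15, Theorem 2.1 and Lemma 3.1] *Assume* (H). *Then $(E)$ has a unique absolutely continuous solution $u$, and $\|\dot u\|\leqslant\gamma$ a.e. If $z$ is absolutely continuous and $f(t):=d_{C(t)}(z(t))<\rho$ on an interval, then a.e. on that interval*
$$f\dot f\leqslant\langle\dot z,z-\operatorname{proj}_{C(t)}(z)\rangle+\gamma f .$$

Put $J_k:=[2^{-k-1},2^{-k}]$, and fix an integer $k_0\geqslant1$ with $\lambda_*:=2^{-k_0}<\rho/(2\gamma)$. Lemma 3.1 recalls that $u_\lambda$ exists on all of $I$ for $\lambda\leqslant\lambda_*$.

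For $\Lambda\subset\,]0,1]$, let $K(\Lambda):=\{k\in\mathbb N:\Lambda\cap J_k\neq\emptyset\}$. We call $\Lambda$ *sparse* if

$$\sup_{n\geqslant1}\ \operatorname{card}\big(K(\Lambda)\cap[n,2n]\big)<+\infty .$$

**Theorem 2.1** *Let $\Lambda\subset\,]0,1]$ have $0$ as a cluster point.*

(a) *If $\Lambda$ is sparse and* (H) *holds, then for almost every $t\in I$ one has $\dot u_\lambda(t)\to\dot u(t)$ as $\lambda\downarrow0$ in $\Lambda$.*

(b) *If $\Lambda$ is not sparse and $\dim H\geqslant7$, there are compact convex sets $C(t)$ satisfying* (H) *with $\gamma=8$ and $a=0$, such that $u$ is of class $C^1$ and*
$$\limsup_{\Lambda\ni\lambda\downarrow0}\|\dot u_\lambda(t)\|-\liminf_{\Lambda\ni\lambda\downarrow0}\|\dot u_\lambda(t)\|\geqslant\frac15\qquad\text{for almost every }t\in I.$$

(c) *If* (H) *holds, then for almost every $t\in I$*
$$\lim_{n\to\infty}\frac1n\sum_{k=k_0}^{n}\ \sup_{\lambda\in J_k}\|\dot u_\lambda(t)-\dot u(t)\|^2=0 .$$
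*In particular $\frac1n\sum_{k=k_0}^n\dot u_{2^{-k}}\to\dot u$ almost everywhere.*

(d) *Assume* (H) *and $C(t)=\{x:g(t,x)\leqslant0\}$, where $g(t,\cdot)$ is differentiable and $\nabla g(t,x)\ne0$ whenever $g(t,x)=0$. Assume also that, uniformly on bounded subsets of $I\times H$, $g$ is Lipschitzian in $t$ and $\nabla g$ is Lipschitzian in $x$. Then for almost every $t\in I$ one has $\dot u_\lambda(t)\to\dot u(t)$ as $\lambda\downarrow0$.*

Thus, in dimension at least seven, sparseness is necessary and sufficient for almost everywhere convergence for all data satisfying (H). We do not know the least dimension in which (b) holds. Since $\|\dot u_\lambda(t)\|=d_{C(t)}(u_\lambda(t))/\lambda$, assertion (b) also says that the normalized violation of the constraint has a limit at almost no time.

## 3 Proof of the Theorem

In Lemmas 3.1–3.4 we assume (H). We write $p_\lambda(t):=\operatorname{proj}_{C(t)}(u_\lambda(t))$ and $u_0=p_0:=u$. Then, for $\lambda\geqslant0$ and almost every $t$,

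$$p_\lambda=u_\lambda+\lambda\dot u_\lambda,\qquad-\dot u_\lambda(t)\in N_{C(t)}(p_\lambda(t)).\tag{3.1}$$

For $\lambda>0$ this holds for every $t$.

**Lemma 3.1** *For $0<\lambda\leqslant\lambda_*$, $(E_\lambda)$ has a unique solution on $I$. It is of class $C^1$, it satisfies $\|\dot u_\lambda\|\leqslant\gamma$, and*
$$\|\dot u_\lambda(t)-\dot u_\lambda(s)\|\leqslant5\gamma\sqrt{|t-s|/\lambda}\qquad\text{for }|t-s|\leqslant\lambda .$$

*Proof* On the open set $\{(t,x):d_{C(t)}(x)<\rho/2\}$ the right side of $(E_\lambda)$ is Lipschitzian in $x$ and continuous in $t$ (see [15, Section 3]). Along the local solution, Proposition 2.1 gives $\dot f\leqslant\gamma-f/\lambda$ a.e. where $f:=d_{C(\cdot)}(u_\lambda)$ is positive. Hence $f\leqslant\lambda\gamma<\rho/2$ and $\|\dot u_\lambda\|\leqslant\gamma$, and the solution extends to $I$.

Put $\delta:=|t-s|\leqslant\lambda$ and $D:=\|\dot u_\lambda(t)-\dot u_\lambda(s)\|\leqslant2\gamma$. There is $p'\in C(t)$ with $\|p'-p_\lambda(s)\|\leqslant\gamma\delta$, and then $\|p'-p_\lambda(t)\|\leqslant2\gamma\delta+\lambda D$. By (2.1) and $\gamma/\rho\leqslant1/(2\lambda)$,
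$$\langle\dot u_\lambda(t),p_\lambda(t)-p_\lambda(s)\rangle\leqslant\gamma^2\delta+\frac1{4\lambda}(2\gamma\delta+\lambda D)^2 .$$
Exchanging $s$ and $t$, adding, and using (3.1), we get
$$\lambda D^2-2\gamma^2\delta\leqslant 8\gamma^2\delta+\lambda D^2/2 .$$
So $D^2\leqslant20\gamma^2\delta/\lambda$. □

Put $\kappa:=8\gamma/\rho$ and equip $L^2(I,H)$ with the equivalent norm $|f|_\kappa^2:=\int_Ie^{-\kappa t}\|f(t)\|^2dt$. Let $\mathcal E(\lambda):=|\dot u_\lambda|_\kappa^2$. The next lemma adapts the argument of [2].

**Lemma 3.2** *For $0\leqslant\mu<\lambda\leqslant\lambda_*$,*
$$|\dot u_\lambda-\dot u_\mu|_\kappa^2\leqslant\frac{\lambda-\mu}{\lambda+\mu}\big(\mathcal E(\mu)-\mathcal E(\lambda)\big).\tag{3.2}$$
*Further, $\|u_\lambda-u_\mu\|_\infty^2\leqslant\gamma^2Te^{\kappa T}(\lambda-\mu)$, and $\|u_\lambda-u\|_\infty^2/\lambda\to0$ as $\lambda\downarrow0$.*

*Proof* By (2.1), (3.1) and the Lipschitz property of the projection,
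$$2\langle\dot u_\lambda-\dot u_\mu,p_\lambda-p_\mu\rangle\leqslant(2\gamma/\rho)\|p_\lambda-p_\mu\|^2\leqslant\kappa\|u_\lambda-u_\mu\|^2 .$$
The left side equals
$$\frac d{dt}\|u_\lambda-u_\mu\|^2+(\lambda+\mu)\|\dot u_\lambda-\dot u_\mu\|^2+(\lambda-\mu)\big(\|\dot u_\lambda\|^2-\|\dot u_\mu\|^2\big).$$
Consequently
$$\begin{aligned}e^{-\kappa t}\|u_\lambda(t)-u_\mu(t)\|^2&+(\lambda+\mu)\int_0^te^{-\kappa s}\|\dot u_\lambda-\dot u_\mu\|^2ds\\&\leqslant(\lambda-\mu)\int_0^te^{-\kappa s}\big(\|\dot u_\mu\|^2-\|\dot u_\lambda\|^2\big)ds .\end{aligned}$$
This gives the first two assertions. In particular $\dot u_\lambda\to\dot u$ weakly in $L^2$ and $\mathcal E(\lambda)\leqslant\mathcal E(0)$, so the convergence is strong. For $\mu=0$ the last integral therefore tends to $0$ uniformly in $t$. □

By (3.2), $\mathcal E$ is nonincreasing. We first use this to control the velocities within a dyadic interval of parameters.

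**Lemma 3.3** *For $k\geqslant k_0$ let $V_k(t):=\sup_{\lambda\in J_k}\|\dot u_\lambda(t)-\dot u_{2^{-k}}(t)\|$. Then $V_k\to0$ almost everywhere.*

*Proof* Divide $J_k$ into $2^m$ equal intervals $[\mu,\lambda]$. Let $S_m(t)^2$ be the sum of $\|\dot u_\lambda(t)-\dot u_\mu(t)\|^2$ over these intervals. By (3.2),
$$|S_m|_\kappa^2\leqslant2^{-m-1}\Delta_k,\qquad\Delta_k:=\mathcal E(2^{-k-1})-\mathcal E(2^{-k}).$$
Every subdivision point is reached from $2^{-k}$ by crossing at most one interval of each generation $m$. By Lemma 3.2 and the continuity of the projection, $\lambda\mapsto\dot u_\lambda(t)$ is continuous on $J_k$. Hence $V_k\leqslant\sum_{m\geqslant0}S_m$, and $|V_k|_\kappa^2\leqslant9\Delta_k$. Since $\sum_k\Delta_k\leqslant\mathcal E(0)$, the series $\sum_kV_k^2$ converges almost everywhere. □

**Lemma 3.4** *If $0<\lambda_n\leqslant\lambda_*$ and $\lambda_{n+1}\leqslant\lambda_n^4$ for all $n$, then $\dot u_{\lambda_n}\to\dot u$ almost everywhere.*

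*Proof* Let $h_n:=\lambda_n^{3/2}$ and $M_nf(t):=h_n^{-1}\int_t^{t+h_n}f$, where $f$ is extended by zero outside $I$. Write
$$\dot u_{\lambda_n}=(\dot u_{\lambda_n}-M_n\dot u_{\lambda_n})+M_n(\dot u_{\lambda_n}-\dot u_{\lambda_{n+1}})+M_n(\dot u_{\lambda_{n+1}}-\dot u)+M_n\dot u .$$
At any $t<T$, the first term is $O(\lambda_n^{1/4})$ by Lemma 3.1. The third is $O(\lambda_{n+1}^{1/2}/h_n)=O(\lambda_n^{1/2})$ by Lemma 3.2. The fourth tends to $\dot u(t)$ wherever this derivative exists.

The operators $M_n$ are contractions for the usual norm of $L^2$. By (3.2), the squared $L^2$ norms of the second terms are therefore summable, so these terms tend to $0$ almost everywhere. □

*Proof of* (a). Let $k_1<k_2<\cdots$ be the elements of $K(\Lambda)$ larger than $k_0$, and let $m$ be the supremum in the definition of sparseness. Then $k_{i+m}>2k_i$, so $k_{i+2m}>4k_i$. Thus $(2^{-k_i})_i$ splits into $2m$ sequences to which Lemma 3.4 applies. Lemma 3.3 completes the proof. □

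We turn to (b). We will prescribe the regularized trajectories first and obtain $C(t)$ as the convex hull of their intended projections. The next lemma selects the parameters.

**Lemma 3.5** *If $\Lambda$ is not sparse, then for every $N\geqslant2$ and $\eta>0$ there are $\lambda_1<\dots<\lambda_N$ in $\Lambda$ with*
$$\lambda_N\leqslant\eta,\qquad\lambda_k\leqslant\eta\lambda_{k+1}\quad(1\leqslant k<N),\qquad\lambda_N^{11/10}\leqslant\eta\lambda_1 .$$

*Proof* Fix an integer $m\geqslant2$. For arbitrarily large $n$, the interval $[n,2n]$ contains at least $20Nm$ elements of $K(\Lambda)$. Some subinterval of length $n/20$ then contains $N$ of them with mutual distances at least $m$. Pick a point of $\Lambda$ in each corresponding $J_k$. We obtain
$$\lambda_N\leqslant2^{-n},\qquad\lambda_k/\lambda_{k+1}\leqslant2^{1-m},\qquad\lambda_N^{11/10}/\lambda_1\leqslant2^{1-n/20}.$$
It suffices to take $m$ and $n$ large. □

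The following lemma provides the amplitudes of the oscillations.

**Lemma 3.6** *Let $0<\varepsilon\leqslant1/10$. There are an integer $N\geqslant2$ and $1$-periodic $C^\infty$ real functions $\psi_k,A_k,B_k$, $0\leqslant k\leqslant N$, such that*
$$\psi_0=3\varepsilon,\qquad0\leqslant\psi_k\leqslant2,\qquad\max_{1\leqslant k\leqslant N}\psi_k-\psi_1\geqslant\tfrac13\ \text{ on }\mathbb R,$$
*and such that, with $x_k:=k/N$, the function*
$$Q_{kj}:=\tfrac12\psi_k(\psi_j-\psi_k)+A_k'(x_k-x_j)+x_k(A_j'-A_k')+(B_j'-B_k')$$
*is positive on $\mathbb R$ whenever $j<k$.*

*Proof* A bar denotes the mean over $[0,1]$. For $0<r<1$ put $L:=\log(2/r)$ and
$$D(\theta):=(r^2+\sin^22\pi\theta)^{1/2},\qquad\phi:=\frac1L\log\frac2D,\qquad\zeta:=3\phi+\frac{6\pi}{L^2D}.$$
Then $0<\phi\leqslant1$, and $\phi=1$ on $\frac12\mathbb Z$. As $r\downarrow0$, one has $\bar\phi=O(1/L)$, and the mean of $1/D$ is $O(L)$. We can thus fix $r$ such that
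$$4\bar\phi+2\bar\zeta<\varepsilon^2.\tag{3.3}$$

For $0<p\leqslant q$, the Cauchy–Schwarz inequality applied to $\int_p^qds/s$ gives $\log^2(q/p)\leqslant(q-p)/p$. Since $D$ is $2\pi$-Lipschitzian,
$$|\phi(\theta)-\phi(\theta')|^2\leqslant\frac{2\pi}{L^2}|\theta-\theta'|\Big(\frac1{D(\theta)}+\frac1{D(\theta')}\Big).$$

For $x\in[0,1]$ let $\Psi_x(\theta):=x\phi(\theta-x)+\varepsilon(3-x)$. If $0\leqslant y<x\leqslant1$, then
$$\Psi_x(\theta)-\Psi_y(\theta)=y\big(\phi(\theta-x)-\phi(\theta-y)\big)+(x-y)\phi(\theta-x)-\varepsilon(x-y),$$
and hence
$$(\Psi_x(\theta)-\Psi_y(\theta))^2\leqslant(x-y)\big(\zeta(\theta-x)+\zeta(\theta-y)+3\varepsilon^2\big).\tag{3.4}$$
The mean of $\Psi_x^2$ is
$$w(x):=x^2\overline{\phi^2}+2\varepsilon x(3-x)\bar\phi+\varepsilon^2(3-x)^2,$$
and $w'\leqslant4\bar\phi-4\varepsilon^2$ on $[0,1]$.

For each $\theta$ there is $x\in[\frac12,1]$ with $\phi(\theta-x)=1$, and then $\Psi_x(\theta)-\Psi_0(\theta)=x(1-\varepsilon)\geqslant0.45$. By uniform continuity, the functions $\psi_k:=\Psi_{x_k}$ have the first three properties when $N$ is large.

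Put $\zeta_k:=\zeta(\cdot-x_k)$ and define $A_k,B_k$ by
$$A_k'=\tfrac14(\zeta_k-\bar\zeta),\qquad B_k'=\tfrac14\big(w(x_k)-\psi_k^2\big)-x_kA_k' .$$
These derivatives have mean zero, so $A_k$ and $B_k$ are periodic. Substitution gives
$$4Q_{kj}=w(x_j)-w(x_k)-(\psi_j-\psi_k)^2+(x_k-x_j)(\zeta_j+\zeta_k-2\bar\zeta).$$
For $j<k$, (3.4) and the bound on $w'$ show that this is at least $(x_k-x_j)(\varepsilon^2-4\bar\phi-2\bar\zeta)$. This is positive by (3.3). □

Let $F\subset\Lambda$ be finite. Given $C^\infty$ curves $z_\lambda:I\to\mathbb R^7$, $\lambda\in F\cup\{0\}$, put $q_\lambda:=z_\lambda+\lambda\dot z_\lambda$. We call this family *admissible* if $z_0(0)=0$ and if, everywhere on $I$, one has $3<\|\dot z_0\|<5$, $\|\dot q_\lambda\|\leqslant8$ for all indices, and

$$\langle\dot z_\lambda,q_\mu-q_\lambda\rangle>0\qquad\text{for all distinct }\lambda,\mu\in F\cup\{0\}.\tag{3.5}$$

The main step enlarges an admissible family, altering only its curve $z_0$.

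**Lemma 3.7** *Assume that $\Lambda$ is not sparse. Consider an admissible family indexed by $F\cup\{0\}$, denote its curve of index $0$ by $c$, and let $\delta>0$. There are a nonempty finite set $G\subset\Lambda\cap\,]0,\delta[$ disjoint from $F$, a number $\nu\geqslant1/\delta$, and an admissible family $(z_\lambda)$ indexed by $F\cup G\cup\{0\}$, with the same curves as before for $\lambda\in F$, such that:*

(i) *$\|\dot z_0-\dot c\|_\infty\leqslant\delta$, and $\|q_\lambda-c\|_\infty\leqslant\delta$ for $\lambda\in G$;*

(ii) *$\sum_{\lambda\in G}\|z_\lambda(0)\|^2/\lambda\leqslant\delta$;*

(iii) *$\max_{\lambda\in G}\|\dot z_\lambda(t)\|-\min_{\lambda\in G}\|\dot z_\lambda(t)\|\geqslant\frac13|\cos\nu t|-\delta$ for all $t\in I$.*

*Proof* Identify $\mathbb R^7$ with $\mathbb R^3\times\mathbb C^2$, and let $\mathbf e$ be the first basis vector. Put $\sigma:=\|\dot c\|$ and $\tau:=\dot c/\sigma$. Choose a smooth path of orthogonal matrices $R(t)$ with $R\mathbf e=\tau$, for example by solving $\dot R=(\dot\tau\tau^{\top}-\tau\dot\tau^{\top})R$.

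Fix $\varepsilon\in\,]0,1/10]$ with $4\varepsilon<\delta$ and $3+4\varepsilon<\sigma<5-4\varepsilon$ on $I$. Take the functions of Lemma 3.6, and put
$$b:=\tfrac18\min_{j<k}\ \min_{\mathbb R}Q_{kj}>0 .$$
Now take $\lambda_1,\dots,\lambda_N$ from Lemma 3.5, with $\eta$ small, and set
$$G:=\{\lambda_1,\dots,\lambda_N\},\qquad\lambda_0:=0,\qquad h:=\lambda_N^{1/10},\qquad\ell_k:=\lambda_k/\lambda_N .$$
Thus $\lambda_k=h^{10}\ell_k$ with $0\leqslant\ell_k\leqslant1$, and $h^{11}\leqslant\eta\lambda_1$. All the $O$-estimates below are uniform in $t$, $j$ and $k$, with constants independent of $\eta$ and of the $\lambda_k$.

Introduce the two phases $\theta:=t/h^4$ and $\omega:=t/h^9$. The functions $\psi_k,A_k,B_k,Q_{kj}$ and their derivatives are evaluated at $\theta$. Put $s_k:=\sigma+\psi_k\cos\omega\in\,]1,7[$. For $0\leqslant k\leqslant N$, define $Z_k=(Z_k^1,\dots,Z_k^5)\in\mathbb R^3\times\mathbb C^2$ by
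$$\begin{aligned}
Z_k^1&:=h^9\psi_k\sin\omega-\lambda_k(s_k-b),\\
Z_k^2&:=h^8\psi_k+h^{10}\big(\sigma\cos\omega-\tfrac12\psi_k\sin^2\omega\big)+\tfrac14h^{11}\ell_k\psi_k\sin2\omega,\\
Z_k^3&:=-h^6x_k+h^8\ell_kA_k,\\
Z_k^4&:=e^{i\theta}\big(h^6\ell_kx_k+h^8(A_k+iA_k')\big),\\
Z_k^5&:=e^{i\theta}\big(h^6\ell_k+h^8(B_k+iB_k')\big).
\end{aligned}$$
The new curves are
$$z_{\lambda_k}:=c+RZ_k-R(0)Z_0(0),\qquad0\leqslant k\leqslant N .$$
The first two components describe points of a rapidly rocking line and will produce the first term of $Q_{kj}$. Each of the other three components will produce one of the remaining terms.

Let $W_k:=\sigma\mathbf e+\dot Z_k$ and $P_k:=Z_k+\lambda_kW_k$. Differentiating, we find
$$\begin{aligned}
W_k^1&=s_k+h\ell_k\psi_k\sin\omega+O(h^5),\\
W_k^2&=-hs_k\sin\omega+\tfrac12h^2\ell_k\psi_k\cos2\omega+O(h^4),\\
W_k^3&=h^4\ell_kA_k',\\
W_k^4&=ie^{i\theta}\big(h^2\ell_kx_k+h^4(A_k+A_k'')\big),\\
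W_k^5&=ie^{i\theta}\big(h^2\ell_k+h^4(B_k+B_k'')\big).
\end{aligned}$$
It follows that
$$P_k^1=h^9\psi_k\sin\omega+b\lambda_k+O(h^{11}),\qquad P_k^2=h^8\psi_k+O(h^{10}),\qquad P_k^3=-h^6x_k+O(h^8),$$
and that $P_k^m=Z_k^m+O(h^{12})$ for $m=4,5$.

Since $Z_k=O(h^6)$, $\dot Z_k=O(1)$ and $\ddot Z_k=O(h^{-9})$, we have $\dot z_{\lambda_k}=RW_k+O(h^6)$ and

$$q_{\lambda_k}=c+O(h^6),\qquad\dot z_{\lambda_k}=s_k\tau+O(h),\qquad\dot q_{\lambda_k}=s_k\tau+O(h).\tag{3.6}$$

We also have $q_{\lambda_j}-q_{\lambda_k}=R(P_j-P_k)+O(h^{16})$ and $P_j-P_k=O(h^6)$. Hence
$$\langle\dot z_{\lambda_k},q_{\lambda_j}-q_{\lambda_k}\rangle=\langle W_k,P_j-P_k\rangle+O(h^{12}).$$

We compute the last inner product by components. The identity $\sin^2\omega+\frac12\cos2\omega=\frac12$ gives
$$hW_k^1\sin\omega+W_k^2=\tfrac12h^2\ell_k\psi_k+O(h^4).$$
As $W_k^2=O(h)$, the first two components contribute
$$\tfrac12\lambda_k\psi_k(\psi_j-\psi_k)+bs_k(\lambda_j-\lambda_k)+O(h^{11}).$$
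The third contributes $\lambda_kA_k'(x_k-x_j)+O(h^{12})$.

The vectors $W_k^4$ and $W_k^5$ are real multiples of $ie^{i\theta}$. In that direction, $Z_j^4-Z_k^4$ and $Z_j^5-Z_k^5$ have coordinates $h^8(A_j'-A_k')$ and $h^8(B_j'-B_k')$. So the last two components contribute
$$\lambda_kx_k(A_j'-A_k')+\lambda_k(B_j'-B_k')+O(h^{12}).$$
Altogether,

$$\langle\dot z_{\lambda_k},q_{\lambda_j}-q_{\lambda_k}\rangle=\lambda_kQ_{kj}+bs_k(\lambda_j-\lambda_k)+O(h^{11}).\tag{3.7}$$

Recall that $h^{11}\leqslant\eta\lambda_1$. If $j<k$, the right side of (3.7) is at least $\lambda_k(8b-7b-O(\eta))$. If $j>k$, then $\lambda_k\leqslant\eta\lambda_j$, and it is at least $\lambda_j(b-O(\eta))$. For small $\eta$ this proves (3.5) between new curves.

For $\lambda\in F$, (3.6) gives
$$\begin{aligned}
\langle\dot z_\lambda,q_{\lambda_k}-q_\lambda\rangle&=\langle\dot z_\lambda,c-q_\lambda\rangle+O(h^6),\\
\langle\dot z_{\lambda_k},q_\lambda-q_{\lambda_k}\rangle&=(s_k/\sigma)\langle\dot c,q_\lambda-c\rangle+O(h).
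\end{aligned}$$
The two inner products on the right have positive minima on $I$, by the admissibility of the original family, and $s_k/\sigma>1/5$. Thus (3.5) holds for all pairs when $\eta$ is small.

Finally, $z_0(0)=0$ and $s_0=\sigma+3\varepsilon\cos\omega$. For small $\eta$, (3.6) yields the remaining admissibility conditions and (i). It also yields (iii) with $\nu:=h^{-9}$, because $\max_{k\geqslant1}\psi_k-\psi_1\geqslant1/3$. The sum in (ii) is $O(h^{12}/\lambda_1)=O(h\eta)$. A sufficiently small $\eta$ also ensures $\nu\geqslant1/\delta$, $G\subset\,]0,\delta[$ and $G\cap F=\emptyset$. □

*Proof of* (b). We work in a seven-dimensional subspace of $H$. Start with $F=\emptyset$ and $c_0(t):=4t\mathbf e$, and apply Lemma 3.7 successively with $\delta=2^{-n}$, $n\geqslant1$. Denote by $G_n$, $\nu_n$ and $c_n$ the set, the number and the curve of index $0$ obtained at step $n$. By (i), $c_n$ converges in $C^1$ to a curve $u$ with $u(0)=0$. Put $F_\infty:=\bigcup_nG_n$ and
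$$C(t):=\overline{\operatorname{co}}\,\{q_\lambda(t):\lambda\in F_\infty\}.$$
By (i), this convex set is compact and contains $u(t)$. Since every $q_\lambda$ is $8$-Lipschitzian, (H) holds with $\gamma=8$ and $a=0$.

Passing to the limit in $\langle\dot c_n,q_\lambda-c_n\rangle>0$ gives $-\dot u(t)\in N_{C(t)}(u(t))$. So $u$ is the solution of $(E)$.

For $\lambda\in F_\infty$, (3.5) gives $-\dot z_\lambda(t)\in N_{C(t)}(q_\lambda(t))$. By (3.1) and the monotonicity of the normal cone,
$$\frac12\frac d{dt}\|u_\lambda-z_\lambda\|^2+\lambda\|\dot u_\lambda-\dot z_\lambda\|^2=\langle\dot u_\lambda-\dot z_\lambda,p_\lambda-q_\lambda\rangle\leqslant0 .$$
Integrating and using (ii), we obtain
$$\sum_{\lambda\in F_\infty}\int_I\|\dot u_\lambda-\dot z_\lambda\|^2dt\leqslant\sum_{\lambda\in F_\infty}\frac{\|z_\lambda(0)\|^2}{2\lambda}<+\infty .$$
Therefore $\max_{\lambda\in G_n}\|\dot u_\lambda(t)-\dot z_\lambda(t)\|\to0$ for almost every $t$. By (iii), the difference in (b) is almost everywhere at least $\frac13\limsup_n|\cos\nu_nt|$.

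It remains to observe that $\limsup_n\cos^2\nu_nt\geqslant1/2$ almost everywhere. If this failed on a set $A$ of measure $|A|>0$, the Riemann–Lebesgue and Fatou lemmas would give
$$\frac{|A|}2=\lim_n\int_A\cos^2\nu_nt\,dt\leqslant\int_A\limsup_n\cos^2\nu_nt\,dt<\frac{|A|}2 .$$
Since $1/(3\sqrt2)>1/5$, assertion (b) follows. □

*Proof of* (c). Write $v_k:=\dot u_{2^{-k}}$. For $2^m\geqslant k_0$ let
$$\Gamma_m(t):=2^{-m}\sum_{2^m\leqslant k<2^{m+1}}\|v_k(t)-v_{2^m}(t)\|^2 .$$
By (3.2) and the monotonicity of $\mathcal E$,
$$\int_Ie^{-\kappa t}\Gamma_m(t)\,dt\leqslant\mathcal E(2^{-2^{m+1}})-\mathcal E(2^{-2^m}).$$
The right side is summable in $m$, so $\Gamma_m\to0$ almost everywhere. By (a), $v_{2^m}\to\dot u$ almost everywhere, and by Lemma 3.3, $V_k\to0$ almost everywhere.

Hence, for almost every $t$, the averages of $\sup_{\lambda\in J_k}\|\dot u_\lambda(t)-\dot u(t)\|^2$ over the blocks $2^m\leqslant k<2^{m+1}$ tend to zero. This implies (c). □

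*Proof of* (d). Let $L$ be a common Lipschitz constant for $g$ in $t$ and $\nabla g$ in $x$, on a sufficiently large ball. Put $f:=g(t,\cdot)-g(s,\cdot)$ and $r:=|t-s|^{1/2}$. For any unit vector $w$,
$$r\langle\nabla f(x),w\rangle\leqslant f(x+rw)-f(x)+Lr^2\leqslant3Lr^2 .$$
Thus $\nabla g$ is $\frac12$-Hölder in time, uniformly on bounded sets.

Let $y(s):=g(s,u(s))\leqslant0$ and $y_\lambda(s):=g(s,u_\lambda(s))$. These functions are Lipschitzian, and $y_\lambda\to y$ uniformly. Fix $t\in\,]0,T[$ at which $u$ and $y$ are differentiable and the inclusion in $(E)$ holds. If $y(t)<0$, then $\dot u_\lambda(t)=0=\dot u(t)$ for small $\lambda$.

Suppose that $y(t)=0$, so that $\dot y(t)=0$. After multiplying $g$ by a positive constant, we may assume that $\xi:=\nabla g(t,u(t))$ is a unit vector. Then $\dot u(t)=-\alpha\xi$ with $\alpha\geqslant0$. Put $Y_\lambda:=\max\{y_\lambda,0\}/\lambda$. As $(s,\lambda)\to(t,0)$,

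$$\dot u_\lambda(s)=-Y_\lambda(s)\xi+o(1).\tag{3.8}$$

Indeed, $\dot u_\lambda(s)$ and $Y_\lambda(s)$ both vanish if $y_\lambda(s)\leqslant0$. Otherwise $g(s,p_\lambda(s))=0$, and $-\dot u_\lambda(s)$ is a positive multiple of $\nabla g(s,p_\lambda(s))=\xi+o(1)$. The mean value theorem then gives $Y_\lambda(s)=\|\dot u_\lambda(s)\|+o(1)$, which proves (3.8). It is thus enough to show that $Y_\lambda(t)\to\alpha$.

We have $y_\lambda-y=\langle\xi_\lambda,u_\lambda-u\rangle$, where $\xi_\lambda(s)$ is the average of $\nabla g(s,\cdot)$ on the segment $[u(s),u_\lambda(s)]$. The functions $\xi_\lambda$ are uniformly $\frac12$-Hölder, and $\xi_\lambda(t)\to\xi$. For $s\leqslant t$,
$$\begin{aligned}y_\lambda(t)-y_\lambda(s)=y(t)-y(s)&+\Big\langle\xi_\lambda(t),\int_s^t(\dot u_\lambda-\dot u)\Big\rangle\\&+\langle\xi_\lambda(t)-\xi_\lambda(s),u_\lambda(s)-u(s)\rangle .\end{aligned}$$
By Lemma 3.2, the last term is $O(\sqrt{t-s})\,o(\sqrt\lambda)$. With (3.8), we get, as $(s,\lambda)\to(t,0)$,

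$$y_\lambda(t)-y_\lambda(s)=\int_s^t(\alpha-Y_\lambda)+o(t-s+\lambda).\tag{3.9}$$

Given $\delta>0$, choose $\eta>0$ such that $|y(t)-y(t-\eta)|\leqslant\delta\eta/4$ and such that the remainder in (3.9) has absolute value at most $\frac\delta2(t-s+\lambda)$ for $s\in[t-\eta,t]$ and $\lambda\leqslant\eta$.

Suppose that, with a fixed sign, $\pm(Y_\lambda(t)-\alpha)>2\delta$ for arbitrarily small $\lambda$. For such $\lambda$, let $[s,t]$ be the largest subinterval of $[t-\eta,t]$ ending at $t$ on which $\pm(Y_\lambda-\alpha)\geqslant\delta$. By (3.9),
$$\pm\big(y_\lambda(t)-y_\lambda(s)\big)\leqslant-\tfrac\delta2(t-s)+\tfrac\delta2\lambda .$$
If $s>t-\eta$, then $Y_\lambda(s)=\alpha\pm\delta>0$, and the left side exceeds $\delta\lambda$, which is impossible. So $s=t-\eta$. Letting $\lambda\downarrow0$ gives $|y(t)-y(t-\eta)|\geqslant\delta\eta/2$, contrary to the choice of $\eta$. Therefore $Y_\lambda(t)\to\alpha$, and (d) is proved. □
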